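# UNIVERSAL POLICIES AND DISCOUNTED STOCHASTIC DOMINANCE IN CONVEX DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic control over $T$ periods with linear dynamics of bounded memory, compact convex control sets, bounded concave rewards, and an arbitrary filtration. We prove that there is a single policy whose rewards, increased by one lump sum of order $T^{2/3}$, dominate the rewards of every other policy in the second order, for all nonincreasing discount sequences. The policy depends on no benchmark and no utility function, and it has the same property conditionally at every later date. For each family of discount sequences bounded below by $1/2$ we determine, up to constant factors, the lump sum required in the worst case over such systems, unobserved background rewards being allowed. It is governed by a convexified packing number of the family. With or without background rewards, the worst-case order is $\sqrt{T\ln T}$ for the family of geometric sequences, $T^{3/5}$ for convex sequences, and $T^{2/3}$ for all nonincreasing sequences.

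**Key words:** stochastic control, stochastic orders, discounting, time consistency, utility, convexified packing

**2020 Mathematics Subject Classification:** Primary, 90C15, 93E20, 60E15; Secondary, 91B06, 68Q32

**1. Introduction.** Dentcheva and Ruszczyński [4,5] proposed the following model of risk-averse dynamic optimization:

$$\max\ \mathbb E\sum_{t=1}^T X_t(v) \tag{1}$$

$$\text{s.t.}\ \ \langle\rho,X(v)\rangle\succeq_{(2)}\langle\rho,Y\rangle\quad\text{for all }\rho\in\mathcal D. \tag{2}$$

Here $X(v)$ is the reward sequence of a policy $v$, $Y$ is a benchmark sequence, $\mathcal D$ is a family of discount sequences, and $\succeq_{(2)}$ is second order dominance. Under a constraint qualification, and for a bounded range of thresholds $\eta$, they showed that a solution also maximizes $\mathbb E[\sum_tX_t+\varphi_\nu(X)]$ with an *implied utility*

$$\varphi_\nu(x)=-\int(\eta-\langle\rho,x\rangle)_+\ \nu(d(\eta,\rho)),\qquad \nu\ge0. \tag{3}$$

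The model leaves two difficulties. One has to choose the benchmark, and with it the utility. Moreover, a policy chosen at the first date may be rejected when the comparison is repeated later.

We show that in convex systems with bounded rewards and bounded memory both difficulties can be removed at a cost that is sublinear in the horizon. Up to a lump sum $O(T^{2/3})$, the attainable reward sequences have a *greatest element* in the order (2). One policy serves all benchmarks, all implied utilities and all dates (Theorem 1). We then find the exact order of the worst-case lump sum (Theorem 3 and Corollary 2).

Time inconsistency of discounting goes back to Strotz [15]. For risk, Kupper and Schachermayer [11] showed that law invariance and exact time consistency leave essentially only the entropic measures. The usual remedies are to change the criterion by nesting it [6,14], or to fix one criterion and enlarge the state [12]. Dominance constraints for Markov decision processes are treated in [9]. In these works the policy depends on the preferences.

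Two other lines of work are closer in spirit. Goel and Meyerson [8] find, in static convex programs, one point that is good for all symmetric concave objectives within a logarithmic multiplicative factor. Online control [1] competes on every sample path, but only with a restricted class of policies. Our Lemma 1 is adapted from that area. It combines the fixed-share weights of Herbster and Warmuth [10] with the observation that slowly moving decisions neutralize memory [1,2]. The main new step is Proposition 2. It turns a bound on the fraction of rival policies that are ahead into a bound on tail probabilities against every rival, with a small relative error.

We now fix the model. Let $T\ge2$, and let $\{\varnothing,\Omega\}=\mathcal F_1\subset\dots\subset\mathcal F_{T+1}\subset\mathcal F$ be a filtration on $(\Omega,\mathcal F,P)$. A *policy* is a sequence $v=(v_1,\dots,v_T)$, where $v_t$ is $\mathcal F_t$-measurable with values in a nonempty convex compact set $V_t\subset\mathbb R^{n_v}$. Starting from a given $s_1\in\mathbb R^{n_s}$, it generates states and rewards

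$$s_{t+1}=A_ts_t+B_tv_t+e_t,\qquad X_t(v)=g_t(s_t,v_t)+z_t,\qquad t=1,\dots,T.$$

The data $A_t,B_t,e_t$ and the random concave function $g_t:\mathbb R^{n_s}\times\mathbb R^{n_v}\to\mathbb R$ are $\mathcal F_{t+1}$-measurable. The *background reward* $z_t$ is only $\mathcal F$-measurable, so it need not be observed. In [4] the functions $g_t$ are deterministic and $z=0$. We assume throughout that the following conditions hold for all $\omega$.

**(A1)** The rewards lie in $[0,1]$, whatever controls in $V_1,\dots,V_T$ are used.

**(A2)** For some norm on $\mathbb R^{n_s}$, the functions $g_t(\cdot,v)$, $v\in V_t$, are $1$-Lipschitz, and there are constants $a_k\ge0$ such that
$$\|A_{t-1}\cdots A_{t-k+1}B_{t-k}(v-v')\|\le a_k\quad\text{for } 1\le k<t\le T,\ \ v,v'\in V_{t-k}.$$

We call $m=1+\sum_kka_k$ the *memory* of the system. It is bounded independently of $T$ for uniformly exponentially stable dynamics with uniformly bounded $B_t$ and $V_t$. No independence, stationarity or Markov property is assumed.

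We write $\mathbf 1=(1,\dots,1)$. The letter $C$ denotes absolute constants.

**2. Universal policies for random reward sequences.** Let $\mathcal D$ be a nonempty subset of
$$\mathcal D_0=\{\rho\in\mathbb R^T:1=\rho_1\ge\rho_2\ge\dots\ge\rho_T\ge0\}.$$
For $x\in\mathbb R^T$ we set
$$x\oplus c=(x_1+c,x_2,\dots,x_T),\qquad x_{[t]}=(x_t,\dots,x_T,0,\dots,0)\in\mathbb R^T.$$
Thus $x\oplus c$ is $x$ with a lump sum $c$, and $x_{[t]}$ is the future as seen from date $t$. We write $x\sqsubseteq y$ if $\sum_{t\le\tau}x_t\le\sum_{t\le\tau}y_t$ for all $\tau$. By Abel summation, this means that $\langle\rho,x\rangle\le\langle\rho,y\rangle$ for all $\rho\in\mathcal D_0$.

We use two classes of utilities. The class $\Phi(\mathcal D)$ consists of the functions $u(\langle\rho,\cdot\rangle)$, with $\rho\in\mathcal D$ and $u:\mathbb R\to\mathbb R$ concave and nondecreasing. It generates the order (2).

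The larger class $\Psi(\mathcal D)$ consists of all concave $\varphi:\mathbb R^T\to\mathbb R$ such that $\varphi(x)\le\varphi(y)$ whenever $\langle\rho,x\rangle\le\langle\rho,y\rangle$ for all $\rho\in\mathcal D$. In particular, $\Psi(\mathcal D_0)$ generates the full multivariate increasing concave order of the paths of cumulative rewards.

**Definition 1.** A policy $\hat v$ is *$c$-universal* for $\mathcal D$ if
$$\mathbb E\big[\varphi(X_{[t]}(\hat v)\oplus c)\,\big|\,\mathcal F_t\big]\ge\mathbb E\big[\varphi(X_{[t]}(v))\,\big|\,\mathcal F_t\big]\quad\text{a.s.} \tag{4}$$
for every policy $v$, every date $t$, and every $\varphi\in\Phi(\mathcal D)$. It is *strongly $c$-universal* if this holds for every $\varphi\in\Psi(\mathcal D)$.

For $t=1$, relation (4) says that $X(\hat v)\oplus c$ dominates every attainable sequence. For $t>1$, the rivals $v$ include all policies that follow $\hat v$ until date $t$ and then deviate. So no later decision maker gains more than the equivalent of $c$ by revising the plan, whatever her $u$ and $\rho\in\mathcal D$ are.

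The size of $c$ will be governed by a one-sided version of the convexified packing number of Artstein, Milman, Szarek and Tomczak-Jaegermann [3].

**Definition 2.** Let $\delta>0$. A *$\delta$-ladder* for $\mathcal D$ is a sequence of pairs $(\rho^i,x^i)\in\mathcal D\times[0,1]^T$, $i=1,\dots,M$, such that
$$\langle\rho^i,x^k-x^i\rangle>\delta\quad\text{for all } i<k.$$
We denote the greatest length of a $\delta$-ladder by $M(\mathcal D,\delta)$.

This number is finite, because the points of a ladder are $\delta$-separated in $\ell_1$.

We also need a version for sets. A *loss set* is an open set $L\subset\mathbb R^T$ such that $x\sqsubseteq y\in L$ implies $x\in L$. A *$\delta$-ladder of loss sets* is a sequence $(L^i,x^i)$ with $x^i\in[0,1]^T$ and
$$x^i\oplus\delta\in L^i,\qquad x^k\notin L^i\quad\text{for } k>i.$$
A ladder for $\mathcal D$ gives such a ladder, with half-spaces $L^i=\{x:\langle\rho^i,x\rangle<\eta_i\}$.

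**Proposition 1.** (a) *For a positive integer $\ell$, no $2\ell$-ladder of loss sets is longer than $2^{T/\ell}$. In particular, $M(\mathcal D_0,2\ell)\le2^{T/\ell}$.*

(b) *If $\mathcal D$ can be split into $N$ parts of $\ell_1$-diameter at most $\delta/2$, then $M(\mathcal D,\delta)\le N(1+2T/\delta)$.*

(c) *If $\rho\in\mathcal D_0$ and $\rho_T\ge1/2$, then $\{\rho\}$ has a $\delta$-ladder of length at least $T/(4\delta)$ whose points vanish for $t\le T/2$.*

(d) *Let $h^1,\dots,h^q\ge0$ have disjoint supports and $\|h^i\|_1=d>0$. Suppose that, for some $f$, the family $\mathcal D$ contains $\rho^\sigma=f+\sum_{i\in\sigma}h^i$ for all $\sigma\subset\{1,\dots,q\}$. Then these sequences admit a $(dq/8)$-ladder of length at least $e^{q/8}$ whose points vanish outside the supports of the $h^i$.*

**Proof.** (a) Let $S_\tau(x)=\sum_{t\le\tau}x_t$. Encode $x\in[0,1]^T$ by the integers $\lfloor S_{j\ell}(x)/\ell\rfloor$, $0\le j\le T/\ell$. Their increments are $0$ or $1$, so there are at most $2^{T/\ell}$ codes. If $x$ and $y$ have the same code, then $|S_\tau(x)-S_\tau(y)|<2\ell$ for all $\tau$, and so $y\sqsubseteq x\oplus2\ell$. Hence the points of a ladder have distinct codes.

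(b) Fix a part and a member $\rho$ of it. If $\rho^i$ belongs to this part and $k>i$, then $\langle\rho,x^k-x^i\rangle>\delta/2$. As $\langle\rho,\cdot\rangle$ maps $[0,1]^T$ into $[0,T]$, there are at most $1+2T/\delta$ such indices $i$.

(c) Let $M=\lceil T/(4\delta)\rceil$. We may assume that $M\ge2$. Take $x^i_t=(i-1)/(M-1)$ for $t>T/2$, and $x^i_t=0$ otherwise. Then $\langle\rho,x^k-x^i\rangle\ge T/(4(M-1))>\delta$ for $k>i$.

(d) Take a maximal family of sets $\sigma$ with pairwise symmetric differences larger than $q/4$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of all sets. So the family has at least $e^{q/8}$ members. Let $x^\sigma$ be the indicator of the union of the supports of $h^i$, $i\notin\sigma$, and let $Q(\sigma)=\langle f,x^\sigma\rangle-d|\sigma|/2$. Then
$$\langle\rho^\sigma,x^{\sigma'}-x^\sigma\rangle=\langle f,x^{\sigma'}-x^\sigma\rangle+d\,|\sigma\setminus\sigma'|=Q(\sigma')-Q(\sigma)+\tfrac d2\,|\sigma\,\triangle\,\sigma'|.$$
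It remains to list the family in nondecreasing order of $Q$. □

**3. Existence of universal policies.** We first mix finitely many policies in such a way that, on every sample path, few of them get far ahead of the mixture.

**Lemma 1.** *Let $v^1,\dots,v^n$ be policies, let $\lambda_t$ be an $\mathcal F_t$-measurable probability vector in $\mathbb R^n$ for each $t$, and let $r>0$. There is a policy $\bar v$ such that for all $\omega$ and $t$*
$$\sum_j\lambda_{t,j}\,\mathbb 1\big\{X_{[t]}(v^j)\not\sqsubseteq X_{[t]}(\bar v)\oplus r\big\}\le\gamma:=3T^2e^{-r^2/(8mT)}. \tag{5}$$
*For every $\omega$, the value $\bar v(\omega)$ depends continuously on $\lambda_1(\omega),\dots,\lambda_T(\omega)$.*

**Proof.** Put $\theta=r/(4mT)$, $\alpha=1/T$ and $X^j_t=X_t(v^j)$. Define $w_1=\lambda_1$ and
$$w_{t+1,j}=(1-\alpha)\frac{w_{t,j}e^{\theta X^j_t}}{Z_t}+\alpha\lambda_{t+1,j},\qquad Z_t=\sum_iw_{t,i}e^{\theta X^i_t},\qquad \bar v_t=\sum_jw_{t,j}v^j_t.$$
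The background reward cancels in the quotient, so $w_t$ is $\mathcal F_t$-measurable and $\bar v$ is a policy. Continuity is clear. If $r\ge T$, the left side of (5) is zero. If $r<T$ and $r<4m$, then $\gamma>1$. We may thus assume that $r\ge4m$, that is, $\theta\ge\alpha$.

We have $w_{t+1}\ge(1-\alpha)e^{-\theta}w_t\ge(1-2\theta)w_t$. Hence the total variation distance between $w_{t-k}$ and $w_t$ is at most $2\theta k$. The states $\bar s_t$ and $s^j_t$ of $\bar v$ and $v^j$ satisfy
$$\bar s_t-\sum_jw_{t,j}s^j_t=\sum_{k=1}^{t-1}A_{t-1}\cdots A_{t-k+1}B_{t-k}\sum_j(w_{t-k,j}-w_{t,j})v^j_{t-k}.$$
The last sum equals that total variation distance times a difference of two points of $V_{t-k}$. By (A2), the whole expression has norm at most $2\theta(m-1)$. The Lipschitz property and the concavity of $g_t$ give
$$X_t(\bar v)\ge\sum_jw_{t,j}X^j_t-2\theta(m-1).$$
Hoeffding's lemma now yields
$$\ln Z_t\le\theta\sum_jw_{t,j}X^j_t+\theta^2/8\le\theta X_t(\bar v)+2m\theta^2.$$

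Since $w_t\ge\alpha\lambda_t$ and $(1-\alpha)^{T-1}\ge1/3$, for $t\le\tau\le T$ we have
$$\frac{w_{\tau,j}e^{\theta X^j_\tau}}{Z_\tau}\ge\frac{\lambda_{t,j}}{3T}\prod_{k=t}^\tau\frac{e^{\theta X^j_k}}{Z_k}.$$
Summing over $j$, we obtain
$$\sum_j\lambda_{t,j}\exp\Big(\theta\sum_{k=t}^\tau\big(X^j_k-X_k(\bar v)\big)\Big)\le3Te^{2m\theta^2T}.$$
By Markov's inequality, the indices $j$ for which the inner sum exceeds $r$ have total weight at most $3Te^{2m\theta^2T-\theta r}=\gamma/T$. A union bound over $\tau$ gives (5). □

The lemma says nothing about an individual rival. We now show that a suitable choice of the vectors $\lambda_t$ controls all of them, however many there are.

A *test* consists of a date $t$, an event $H\in\mathcal F_t$, a loss set $L$, and a policy $v$. For given $c$ and $\varepsilon$, a policy $\hat v$ *passes* the test if
$$P\big(H\cap\{X_{[t]}(\hat v)\oplus c\in L\}\big)\le(1+\varepsilon)\,P\big(H\cap\{X_{[t]}(v)\in L\}\big). \tag{6}$$

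**Proposition 2.** *Let $\mathcal L$ be a family of loss sets which is invariant under translations along the first coordinate and has no $\delta$-ladder longer than an integer $M\ge1$. Let $\varepsilon\in(0,1]$ and*
$$r=\sqrt{8mT\ln(13T^2M^2/\varepsilon)},\qquad c=\delta+r.$$
*Then for every finite collection of tests with loss sets in $\mathcal L$ there is a policy that passes all of them.*

**Proof.** Denote the tests by $(t_j,H_j,L_j,v^j)$. Both sides of (6) are additive in $H$. Splitting the events, we may therefore assume that they have positive probability, and that two events with the same date are equal or disjoint. Tests with the same date and event form a *group*.

Let $\Lambda$ be the product, over all groups, of the simplices of probability vectors on the group. For $\lambda\in\Lambda$ and a group with date $t$ and event $H$, let $\lambda_t$ be equal on $H$ to the corresponding component of $\lambda$, extended by zeros. Outside the events of date $t$, let $\lambda_t$ be uniform. Denote by $v^\lambda$ the policy of Lemma 1.

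For each $\omega$, the rewards of $v^\lambda$ are continuous in $\lambda$. As $L_j$ is open, Fatou's lemma shows that the set $\Lambda_j$ of those $\lambda$ for which $v^\lambda$ passes test $j$ is closed. Let $f_j(\lambda)=\operatorname{dist}(\lambda,\Lambda_j)$, with $f_j=1$ if $\Lambda_j$ is empty. Following Nash [13], consider the continuous map of $\Lambda$ into itself
$$\lambda_j\mapsto\frac{\lambda_j+f_j(\lambda)}{1+\sum_{i\in G}f_i(\lambda)},$$
where $G$ is the group of $j$. By Brouwer's theorem it has a fixed point $\lambda$, at which $\lambda_j\sum_{i\in G}f_i(\lambda)=f_j(\lambda)$.

We claim that $v^\lambda$ passes all tests. Suppose that it fails a test of a group $G$, with date $t$ and event $H$. By the fixed point equation, it then fails *every* test $j\in G$ with $\lambda_j>0$. From now on we consider only these indices, and we replace $P$ by $P(\cdot\,|H)$. Put $\bar X=X_{[t]}(v^\lambda)$ and
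$$R_j=\{X_{[t]}(v^j)\in L_j\},\qquad E_j=\{\bar X\oplus c\in L_j\}\setminus R_j,\qquad W_j=\{X_{[t]}(v^j)\not\sqsubseteq\bar X\oplus r\}.$$
The failure of test $j$ implies that
$$b_j:=P(E_j)>\varepsilon P(R_j). \tag{7}$$
Since $L_j$ is a loss set, and by (5), we have
$$\{\bar X\oplus r\in L_j\}\subset R_j\cup W_j,\qquad E_j\subset W_j,\qquad\sum_j\lambda_j\mathbb 1_{W_j}\le\gamma\ \text{ on } H. \tag{8}$$

Draw $M+1$ independent pairs $(J_i,\omega_i)$, where $J_i$ has distribution $\lambda$ and, given $J_i=j$, the point $\omega_i$ has distribution $P(\cdot\,|E_j)$. Almost surely $\bar X(\omega_i)\oplus c\in L_{J_i}$ for all $i$. Arrange the sets $\{x:x\oplus r\in L_{J_i}\}$ and the points $\bar X(\omega_i)$ in nondecreasing order of $b_{J_i}$. This sequence is too long to be a $\delta$-ladder. So there are indices $i\ne k$ with $b_{J_i}\le b_{J_k}$ and $\bar X(\omega_k)\oplus r\in L_{J_i}$. By (8), they satisfy
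$$b_{J_i}\le b_{J_k}\quad\text{and}\quad\omega_k\in W_{J_i}\cup R_{J_i}. \tag{9}$$

We estimate the probability of (9) for fixed $i\neq k$. As $J_i$ is independent of $\omega_k$, the event $\omega_k\in W_{J_i}$ has probability at most $\gamma$. By (8) and (7), the probability that $b_{J_i}\le b_{J_k}$ and $\omega_k\in R_{J_i}$ is
$$\sum_j\lambda_j\sum_{l:\,b_l\ge b_j}\lambda_l\frac{P(E_l\cap R_j)}{b_l}\le\sum_j\frac{\lambda_j}{b_j}\,\mathbb E\Big[\mathbb 1_{R_j}\sum_l\lambda_l\mathbb 1_{W_l}\Big]\le\gamma\sum_j\lambda_j\frac{P(R_j)}{b_j}\le\frac\gamma\varepsilon.$$
Summing over the ordered pairs $(i,k)$, we get
$$1\le M(M+1)\Big(\gamma+\frac\gamma\varepsilon\Big)\le\frac{4M^2\gamma}{\varepsilon}=\frac{12}{13},$$
a contradiction. □

For concave utilities, the factor $1+\varepsilon$ and the restriction to finitely many tests can both be removed.

**Theorem 1.** *Assume* (A1) *and* (A2). *For every nonempty $\mathcal D\subset\mathcal D_0$ and every $\delta>0$ there is a $c$-universal policy with*
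$$c=1+\delta+4\sqrt{mT\ln(3T^2M)},\qquad M=M(\mathcal D,\delta). \tag{10}$$
*With $M=M(\operatorname{conv}\mathcal D,\delta)$ there is a strongly $c$-universal policy. In particular, there is a strongly $c$-universal policy for the family $\mathcal D_0$ of all discount sequences with*
$$c\le C\big(m^{1/3}T^{2/3}+\sqrt{mT\ln T}\big).$$

**Proof.** Let $\mathcal L$ consist of the sets $\{\varphi<a\}$, $a\in\mathbb R$, where $\varphi$ ranges over $\Phi(\mathcal D)$ in the first case and over $\Psi(\mathcal D)$ in the second. They are loss sets, and $\mathcal L$ is invariant under translations. We check that it has no $\delta$-ladder longer than $M$.

Let $(L^i,x^i)$ be a ladder, and let $i$ be any index but the last. In the first case $L^i=\{u(\langle\rho,\cdot\rangle)<a\}$, and the monotonicity of $u$ gives $\langle\rho,x^k-x^i\rangle>\delta$ for $k>i$.

In the second case the complement of $L^i$ is a nonempty closed convex set that does not contain $x^i\oplus\delta$. Choose $y\ne0$ such that the infimum of $\langle y,\cdot\rangle$ on this set exceeds $\langle y,x^i\oplus\delta\rangle$. The set is stable under addition of the cone $\{x:\langle\rho,x\rangle\ge0\ \forall\rho\in\mathcal D\}$. By the bipolar theorem, $y$ is a positive multiple of a point of the compact set $\overline{\operatorname{conv}}\,\mathcal D$. After normalization, $\langle y,x^k-x^i\rangle>\delta$ for $k>i$. These finitely many strict inequalities also hold for a nearby point of $\operatorname{conv}\mathcal D$.

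In both cases we obtain a ladder of the same length in the sense of Definition 2. We may therefore apply Proposition 2 with $\varepsilon=1/T$. Denote its lump sum by $c_0$. Since $13T^3M^2\le(3T^2M)^2$, we have $c_0+1\le c$.

Fix a date $t$, an event $H\in\mathcal F_t$, a utility $\varphi$, a policy $v$, and $h>0$. Put
$$b=\varphi(\mathbf 1\oplus c_0),\qquad U=\varphi(X_{[t]}(\hat v)\oplus c_0),\qquad U'=\varphi(X_{[t]}(v)).$$
For any policy $\hat v$, both $U$ and $U'$ lie in $[\varphi(0),b]$. Suppose that $\hat v$ passes the finitely many tests $(t,H,\{\varphi<b-kh\},v)$ with integers $1\le k\le(b-\varphi(0))/h$. For $y\ge0$ we have $y-h\le h\sum_{k\ge1}\mathbb 1\{y>kh\}\le y$. Summing the inequalities (6) thus gives
$$\mathbb E[\mathbb 1_H(b-U)]\le h+(1+\varepsilon)\,\mathbb E[\mathbb 1_H(b-U')].$$
We rearrange this and use the concavity of $\varphi$:
$$\mathbb E[\mathbb 1_HU']-h\le\mathbb E\Big[\mathbb 1_H\frac{U+\varepsilon b}{1+\varepsilon}\Big]\le\mathbb E\Big[\mathbb 1_H\,\varphi\Big(\frac{X_{[t]}(\hat v)+\varepsilon\mathbf 1}{1+\varepsilon}\oplus c_0\Big)\Big].$$
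As $\varepsilon T=1$, we have $(x+\varepsilon\mathbf 1)/(1+\varepsilon)\sqsubseteq x\oplus1$ for $x\ge0$. Consequently,
$$\mathbb E\big[\mathbb 1_H\,\varphi(X_{[t]}(\hat v)\oplus c)\big]\ge\mathbb E\big[\mathbb 1_H\,\varphi(X_{[t]}(v))\big]-h. \tag{11}$$
By Proposition 2, any finite number of inequalities (11) can be satisfied by one policy $\hat v$.

The policies form a bounded closed convex subset of $\mathcal L_2$, which is weakly compact. The left side of (11) is concave in $\hat v$, because the rewards are concave and $\varphi$ is concave and nondecreasing in each coordinate. It is norm continuous by bounded convergence. So each inequality (11) defines a weakly closed set. By compactness, one policy satisfies (11) for all $t,H,\varphi,v$ and $h>0$. This is (4).

The last assertion follows from Proposition 1(a) with $\ell=\lceil m^{1/3}T^{2/3}\rceil$, since $\mathcal D_0$ is convex. □

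On a scenario tree the same argument nearly gives multivariate dominance of the first order.

**Theorem 2.** *Assume* (A1) *and* (A2), *and let $\Omega$ be finite or countable. For every $\varepsilon\in(0,1]$ there are a policy $\hat v$ and a number $c\le C\big(m^{1/3}T^{2/3}+\sqrt{mT\ln(T/\varepsilon)}\big)$ such that*
$$P\big[X_{[t]}(\hat v)\oplus c\in L\,\big|\,\mathcal F_t\big]\le(1+\varepsilon)\,P\big[X_{[t]}(v)\in L\,\big|\,\mathcal F_t\big]\quad\text{a.s.}$$
*for all policies $v$, all dates $t$, and all loss sets $L$.*

**Proof.** The set of policies is compact and metrizable in the topology of pointwise convergence. By Fatou's lemma, each test defines a closed subset. These subsets have the finite intersection property, by Proposition 2 applied to all loss sets and Proposition 1(a) with $\ell=\lceil m^{1/3}T^{2/3}\rceil$. □

For bounded $m$ one may take $\varepsilon=\exp(-T^{1/3})$ without changing the order $T^{2/3}$. We now return to problem (1)–(2).

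**Corollary 1.** *Let $\mathbf 1\in\mathcal D$, and let $\hat v$ be $c$-universal for $\mathcal D$. Then $\hat v$ is within $c$ of the unconstrained maximum of* (1), *and the following hold for every integrable benchmark $Y$.*

(i) *If some policy satisfies* (2), *then $X(\hat v)\oplus c$ dominates $Y$.*

(ii) *If some policy satisfies* (2) *with the benchmark $Y\oplus c$, then $\hat v$ itself is feasible and $c$-optimal in* (1)–(2).

*Moreover, for every finite measure $\nu$ with bounded support in $\mathbb R\times\mathcal D$, the value of $\mathbb E[\sum_tX_t+\varphi_\nu(X)]$ at $X(\hat v)\oplus c$ is at least its supremum over all policies.*

**Proof.** Use (4) with $t=1$. The first claim is the case $\varphi=\langle\mathbf 1,\cdot\rangle$. Statements (i) and (ii) follow from the transitivity and the translation invariance of $\succeq_{(2)}$. The last one follows by integrating (4) with respect to $\nu$. □

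**4. The price of universality. Sharp rates.** Fix $m\ge1$. Let $p_T(\mathcal D)$ be the infimum of the numbers $c$ such that every system with horizon $T$ and memory at most $m$ has a $c$-universal policy for $\mathcal D$. Define $p^*_T(\mathcal D)$ in the same way for strongly universal policies.

We show that every sufficiently long ladder is an obstruction. The proof uses the Fano method of statistics (see [16]). It does not need the sequences $\rho^j$ to be monotone.

**Proposition 3.** *There are absolute constants $K,\kappa>0$ with the following property. Let $(\rho^j,x^j)$, $j=1,\dots,M$, be a $\delta$-ladder with $\rho^j\in[1/2,1]^T$ and $\rho^j_1=1$, and let*
$$K\sqrt T\le\delta\le\sqrt{T\ln M}.$$
*Then there is a system with finite $\Omega$, scalar controls and $m=1$, in which a policy satisfying* (4) *at $t=1$ for all $v$ and all $\varphi\in\Phi(\{\rho^1,\dots,\rho^M\})$ can exist only if $c\ge\kappa\delta$. If the points $x^j$ vanish for $t\le T/2$, the system has no background rewards.*

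**Proof.** We take $K$ sufficiently large. Since $M\ge2$, we have $\delta<T$. Put
$$n=\lfloor T/2\rfloor,\qquad N=\lfloor\exp(2^{-18}\delta^2/T)\rfloor,\qquad\mu=\sqrt{\ln N/(32n)},$$
and keep only the first $N$ pairs of the ladder. As $T/4\le n\le T/2$ and $2^{-19}\delta^2/T\le\ln N\le2^{-18}\delta^2/T$, we have
$$2^{32}\le N\le e^{n/2^{16}},\qquad2^{-13}\delta\le\mu n\le2^{-12}\delta. \tag{12}$$

Choose sign vectors $\sigma^j\in\{-1,1\}^n$ such that the vectors $y^j=(\rho^j_t\sigma^j_t)_{t\le n}$ satisfy $\langle y^j,y^k\rangle\le n/128$ for $j\ne k$. Random signs violate one such inequality with probability at most $e^{-n/2^{15}}$, so by (12) the choice is possible. Suppose that $v\in[-1,1]^n$ satisfies $\langle y^j,v\rangle>n/8$ for $q\ge1$ indices $j$. The Cauchy–Schwarz inequality for the sum of these $y^j$ gives $(qn/8)^2<n(qn+q^2n/128)$. Hence
$$\#\{j:\langle y^j,v\rangle>n/8\}<128\quad\text{for all } v\in[-1,1]^n. \tag{13}$$

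We now define the system. An index $J\in\{1,\dots,N\}$ has probabilities $\pi_j$ proportional to $(T+1)^j$, so that $\sum_{k<j}\pi_k\le\pi_j/T$. Given $J=j$, the signs $\xi_1,\dots,\xi_n$ are independent, with means $\mu\sigma^j_t$. We write $P_j$ and $\mathbb E_j$ for their conditional law and expectation, and we set $\xi_t=0$ for $t>n$. For $t\le n$ the field $\mathcal F_t$ is generated by $\xi_1,\dots,\xi_{t-1}$, and for $t>n$ everything is known. There is no state, $V_t=[-1,1]$, and
$$X_t(v)=\tfrac14(1+\xi_tv_t)+\tfrac12x^J_t.$$
The last term is the background reward. If it vanishes for $t\le n$, it is adapted and can be included in $g_t$. Define the gain
$$G_j(v)=\sum_{t\le n}\rho^j_t\xi_tv_t,\qquad\text{so that}\quad\mathbb E_jG_j(v)=\mu\,\mathbb E_j\langle y^j,v\rangle,$$
where only the first $n$ controls enter the scalar product.

Let $\hat v$ satisfy (4) at $t=1$. We first find an index $j$ for which its gain is small. The events $\Gamma_j=\{\langle y^j,\hat v\rangle>n/8\}$ depend on $\xi$ only. Let $Q$ be the law of $(j,\xi)$ when $j$ is uniform and $\xi$ has law $P_j$. Let $Q_0$ be the uniform law, and let $\Gamma=\{(j,\xi):\xi\in\Gamma_j\}$. By (13), $Q_0(\Gamma)\le128/N$. The relative entropy satisfies $D(Q\|Q_0)\le n\mu^2=(\ln N)/32$. Fano's inequality $Q(\Gamma)\ln(1/Q_0(\Gamma))\le D(Q\|Q_0)+\ln2$ and (12) give $Q(\Gamma)\le1/8$. Fix $j$ with $P_j(\Gamma_j)\le1/8$. Then
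$$\mathbb E_jG_j(\hat v)\le\mu n/4. \tag{14}$$

Consider the rival $v$ that plays $\sigma^j_t$ as long as its accumulated gain $\sum_{k<t}\rho^j_k\xi_kv_k$ has absolute value at most $\delta-1$, and plays $0$ afterwards. Then $|G_j(v)|\le\delta$ always. Under $P_j$, the unstopped gain has total drift at most $\mu n$. By Kolmogorov's inequality, its martingale part stays within $2\sqrt n$ of zero with probability at least $3/4$. Since $\mu n+2\sqrt n\le\delta-1$, on this event the rival never stops, and $\langle y^j,v\rangle\ge n/2$. Also $\langle y^j,v\rangle\ge0$ always. Thus
$$\mathbb E_jG_j(v)\ge3\mu n/8. \tag{15}$$

We compare the shortfalls below the level
$$\eta=\langle\rho^j,\tfrac14\mathbf 1+\tfrac12x^j\rangle+\tfrac\delta4\le T.$$
The shortfall $(\eta-\langle\rho^j,X(v)\rangle)_+$ vanishes on $\{J>j\}$, by the ladder property and the bound $G_j(v)\ge-\delta$. It equals $(\delta-G_j(v))/4$ on $\{J=j\}$, and it is at most $T$ on $\{J<j\}$. Using (14), (4) and (15) in turn, we obtain
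$$\pi_j\Big(\frac\delta4-c-\frac{\mu n}{16}\Big)\le\mathbb E\big(\eta-c-\langle\rho^j,X(\hat v)\rangle\big)_+\le\mathbb E\big(\eta-\langle\rho^j,X(v)\rangle\big)_+\le\pi_j\Big(\frac\delta4-\frac{3\mu n}{32}+1\Big).$$
Hence $c\ge\mu n/32-1\ge2^{-19}\delta$. □

The upper and the lower bound meet at the *critical radius*
$$\delta_T(\mathcal D)=\sup\{\delta>0:\delta^2\le T\ln M(\mathcal D,\delta)\}.$$

**Theorem 3.** *There is an absolute constant $T_0$ such that for $T\ge T_0$ and every nonempty family $\mathcal D\subset\mathcal D_0$ whose members satisfy $\rho_T\ge1/2$,*
$$\tfrac\kappa2\,\delta_T(\mathcal D)\le p_T(\mathcal D)\le19\sqrt m\ \delta_T(\mathcal D).$$
*The same bounds hold for $p^*_T(\mathcal D)$, with $\delta_T(\operatorname{conv}\mathcal D)$ in place of $\delta_T(\mathcal D)$.*

**Proof.** Write $\delta_T=\delta_T(\mathcal D)$. By Proposition 1(c), $\delta_T\ge\frac12\sqrt{T\ln T}$ for large $T$. Since $M(\mathcal D,\cdot)$ is nonincreasing, $\delta=\delta_T/2$ satisfies $\delta^2\le T\ln M(\mathcal D,\delta)$. Proposition 3 gives the lower bound.

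For $\delta=2\delta_T$ we have $T\ln M(\mathcal D,\delta)<4\delta_T^2$. Also $T\ln(3T^2)\le12\delta_T^2$. So (10) gives $c\le1+2\delta_T+16\sqrt m\,\delta_T$, which proves the upper bound.

For $p_T^*$ we apply the same arguments to $\operatorname{conv}\mathcal D$. The upper bound uses the second assertion of Theorem 1, and the lower bound uses the inclusion $\Phi(\operatorname{conv}\mathcal D)\subset\Psi(\mathcal D)$. □

Thus, for a convex family of this kind, the full multivariate order costs no more than the discounted order, up to a factor depending on $m$. For the classical families the condition $\rho_T\ge1/2$ is not needed.

**Corollary 2.** *For fixed $m$ and $T\to\infty$, the price $p_T(\mathcal D)$ has the following exact order.*

| Family $\mathcal D$ | Order of $p_T(\mathcal D)$ |
|---|---|
| no discounting, $\{\mathbf 1\}$ | $\sqrt{T\ln T}$ |
| geometric, $\rho_t=\beta^{t-1}$, $0\le\beta\le1$ | $\sqrt{T\ln T}$ |
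| hyperbolic, $\rho_t=1/(1+\beta(t-1))$, $\beta\ge0$ | $\sqrt{T\ln T}$ |
| all convex sequences in $\mathcal D_0$ | $T^{3/5}$ |
| all of $\mathcal D_0$ | $T^{2/3}$ |

*In the first row and the last two rows, $p^*_T(\mathcal D)$ has the same order. The lower bounds hold already at date $1$, for systems with finite $\Omega$, scalar controls, no state and no background rewards.*

**Proof.** Each of the first three families contains $\mathbf 1$ and is totally ordered coordinatewise. The $\ell_1$-distance of two members is therefore the difference of their sums. Proposition 1(b) gives $M(\mathcal D,1)\le(1+2T)^2$, and Theorem 1 gives the upper bound. The lower bound follows from Propositions 1(c) and 3, with $\rho=\mathbf 1$ and $\delta=\frac12\sqrt{T\ln T}$.

The upper bound for $\mathcal D_0$ is in Theorem 1. For convex sequences we use Dryanov's theorem [7]: for $0<\epsilon\le1$, the convex functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(C\epsilon^{-1/2})$ balls of radius $\epsilon$ in $L_1$. Interpolate the sequences linearly and rescale time to $[0,1]$. The $\ell_1$-distance of two sequences is at most $4T$ times the $L_1$-distance of their interpolants. Proposition 1(b) then gives $\ln M(\mathcal D,T^{3/5})\le CT^{1/5}$, and Theorem 1 applies.

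For the last two lower bounds we use Proposition 1(d). Put $\ell=\lfloor T/(2q)\rfloor$ and $t_i=\lfloor T/2\rfloor+i\ell$, $i=0,\dots,q$.

For $\mathcal D_0$ take $q=\lceil T^{1/3}\rceil$. Let $f$ be equal to $1$ up to $t_0$, to $1-i/(2q)$ on $(t_{i-1},t_i]$, and to $1/2$ after $t_q$. Let $h^i=1/(2q)$ on $(t_{i-1},t_i]$. We get a ladder with $\delta=\ell/16$, which is of order $T^{2/3}$.

For convex sequences take $q=\lceil T^{1/5}\rceil$ and
$$f_t=\frac12+\frac{(T-t)^2}{2(T-1)^2},\qquad h^i_t=\frac{\big((t-t_{i-1})(t_i-t)\big)_+}{2(T-1)^2}.$$
Adding $h^i$ replaces $f$ by its chord on $[t_{i-1},t_i]$, so all $\rho^\sigma$ are convex and nonincreasing. We get a ladder with $\delta=q(\ell^3-\ell)/(96(T-1)^2)$, which is of order $T^{3/5}$.

In both constructions $\rho^\sigma\in\mathcal D_0$, $\rho^\sigma_T\ge1/2$, $\delta^2\le Tq/8$, and the points vanish for $t\le T/2$. Proposition 3 completes the lower bounds. The statement about $p_T^*$ holds because the three families concerned are convex. □

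None of the structural assumptions can simply be dropped. Let $\xi_t$ be independent signs with $P[\xi_t=1]=3/4$, and let the reward be $\xi_tv_t$, before rescaling to $[0,1]$.

*Memory.* Let $V_t=[0,1]$. A constant control $a$ needs $c\ge aT$ to dominate the control $0$, and $c\ge(1-a)T/2$ to dominate the control $1$. So it needs $c\ge T/3$. In particular, the risk-neutral optimum needs a linear lump sum, although Theorem 1 applies. If the first control is made irreversible by storing it in the state, every policy needs $c\ge T/3$.

*Convexity.* Let $V_t=\{0,1\}$. Dominance over the control $0$ forbids any bet that could take the accumulated reward below $-c$. With probability at least $4^{-c}$ the first $\lfloor c\rfloor$ bets (or all bets, if there are fewer) are lost, and then the total reward is at most $0$. Comparison with the control $1$ for $u(x)=-3^{-x/2}$ gives $(4\sqrt3)^{-c}\le(\sqrt3/2)^T$. Hence $c\ge T/14$.

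*Monotone discounting.* Admit all weights in $[1/2,1]^T$ with $\rho_1=1$. Proposition 1(d) does not use monotonicity, and it applies with $q=\lceil T/2\rceil$ halves of unit vectors. Proposition 3 then gives a lump sum of order $T$.

The bounds are informative for discount sequences whose sum over the remaining horizon is large compared with $c$. The existence proof gives no efficient algorithm. The lower bounds use dependent noise, and we do not claim that the rates are sharp for independent noise.
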